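# Finite echo index for typical systems driven by nonperiodic finite-state inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that switches between finitely many maps can have infinitely many stable responses to a periodic input. We prove that, for almost every choice of the maps, any randomness in a finite-state input rules this out. The result holds for local diffeomorphisms in every dimension and every class $C^r$, $2\le r\le\infty$, with no assumption of contraction, hyperbolicity or slow switching. A prevalent system has, for every nonperiodic finite-state source, only finitely many attractors, chaotic ones included. Each carries one stationary measure, and every initial state almost surely acquires the statistics of one of them. This is a probabilistic form of Palis' finiteness conjecture for finitely supported noise. We deduce a formula for the number of stable responses. For inputs with given minimum and maximum repetitions, this number can change with the repetition probabilities only where a Lyapunov exponent vanishes.

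## 1 Introduction

A recurrent neural network (RNN) can be read as a machine with finitely many modes of operation only if each input allows finitely many long-term behaviours. The echo state property [17] asks for a single response. The echo index of Ceni, Ashwin, Livi and Postlethwaite [12] allows several and counts them.

Ashwin and Ceni [2] studied this index for systems that switch between finitely many maps. They gave lower bounds for slow switching, and two maps, each with a single sink, whose alternation has infinitely many stable responses. For a particular network they also conjectured that the index depends only on the minimum and maximum repetitions of the symbols, and not on the repetition probabilities. This leaves two general questions. Is the number of responses typically finite? If so, which features of the input determine it?

For constant input the first question belongs to Palis' programme on finiteness of attractors [22]. Infinitely many sinks can coexist for locally generic maps [21], and even typically in the sense of Kolmogorov [8, 9]. For random maps, finiteness is known under absolutely continuous noise [1, 5], and when all stationary measures have negative Lyapunov exponents [3, 4]. There are also classification results for hyperbolic stationary measures on surfaces [11] and for random walks near the conservative regime [6]. These results do not decide the question for a typical pair of dissipative maps.

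We answer both questions for prevalent systems and all nonperiodic finite-state inputs. It is enough that one symbol has two possible block-lengths. The rest of this section fixes the setting. Section 2 proves finiteness of attractors and of ergodic stationary measures (Theorem 2.6). Section 3 gives the formula for the echo index (Theorem 3.3) and applies it to RNNs. Section 4 discusses what remains open.

The main new step is Lemma 2.4. It says that if the distant future barely depends on the first few inputs, then for a typical system it barely depends on a small change of initial state. Several supporting ideas are borrowed. Random perturbations with a union bound over discretized orbits are used in [18, 20]. Our graph quotients are approximate versions of Stallings' foldings [23]. Lemma 2.5 is an entropy-increment argument of the kind used in [7], and the deduction of disjoint supports follows the asymptotic strong Feller method [15].

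### 1.1 Input-driven dynamics and finite-state sources

Let $X\subset\mathbb R^d$ be nonempty, compact and equal to the closure of its interior. Given maps $G=(g_0,\dots,g_{M-1})$ and a sequence $\mathbf v$ of symbols from $\{0,\dots,M-1\}$, consider
$$x[t+1]=g_{v[t]}(x[t]),\qquad x[t]=\Phi_{t,\mathbf v}(x[0]).$$
We often drop $\mathbf v$ from the notation. We use the maximum norm, and logarithms are to base 2.

A *source* is a finite strongly connected directed graph with state set $S$. Each edge carries a symbol and a positive probability, and the probabilities leaving each state sum to one. The input is the sequence of symbols read along the stationary random path.

The source is *nonperiodic* if some state can emit two different words of the same length. Otherwise each state emits a single periodic sequence. In the nonperiodic case there is one length at which every state can emit two different words. Hence there are $C,h>0$ such that, from every state,
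$$\mathbb P(\text{the first $t$ symbols form a given word})\le C2^{-ht}.\tag{1}$$
The min-max inputs $\mathcal U(m_0^\pm,m_1^\pm,p_0,p_1)$ of [2], with $0<p_i<1$, are nonperiodic whenever $m_i^-<m_i^+$ for some $i$.

### 1.2 Attractors and the echo index

The pair $z[t]=(q[t],x[t])$ of source state and system state is a Markov chain on $Y=S\times X$. We write $\mathbb P_z,\mathbb E_z$ for the chain started at $z$, and $P_z^t$ for the law of $z[t]$. Points with different source states are regarded as infinitely far apart.

A subset of $Y$ is *invariant* if no transition leaves it. By an *attractor* we mean a minimal nonempty closed invariant set. Attractors depend on the maps and the labelled graph, but not on the probabilities.

We use three standard facts. Every nonempty closed invariant set carries an ergodic stationary measure. Distinct ergodic stationary measures are mutually singular. Almost surely, every limit point of the empirical measures of the chain is stationary, by the martingale law of large numbers [10].

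For a given input, call $x\in X$ *stable* if $\operatorname{diam}\Phi_{t,\mathbf v}(V)\to0$ exponentially for some neighbourhood $V$ of $x$ in $X$. Identify two stable points when the distance between their trajectories tends to zero, and let
$$\mathcal I_*(\mathbf v)\in\{0,1,\dots,\infty\}$$
be the number of classes. This is the form of the echo index that we use. It equals the index of [12] whenever that index is defined and its solutions attract exponentially. Unlike [12], we do not require convergence to be uniform in the starting time, since a random input can postpone a synchronizing word for arbitrarily long.

## 2 Finiteness of attractors for typical systems

### 2.1 Typical families of maps

**Assumption 2.1.** Each $g_i:\mathbb R^d\to\mathbb R^d$ is $C^2$, maps $X$ into its interior, and has invertible derivative at every point of $X$.

Local invertibility is also a standing assumption in [12]. The maps need not be injective.

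Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. A *bump* is a triple $Q=(i,n,c)$ consisting of a symbol $i$, a *level* $n\ge1$, and a centre $c\in2^{-n}\mathbb Z^d$ within distance $1$ of $X$. Define
$$\xi_i(x)=\sum_{Q=(i,n,c)}n^{-n}\,\psi\big(2^n(x-c)\big)\big(a_Q+2^nA_Q(x-c)\big).\tag{2}$$
All entries of the vectors $a_Q$ and the matrices $A_Q$ are independent and uniform on $[-1,1]$. The series converges in every $C^r$ norm, uniformly in the coefficients.

We say that a property holds for *typical* $G$ if the following is true. For every tuple $F$ of $C^2$ maps and every $\theta>0$, almost surely $G=F+\theta\xi$ has the property or fails Assumption 2.1.

**Remark 2.1.** This is prevalence [16], with the law of $\xi$ as the transverse measure. In particular, a typical property is dense in $C^r$, $2\le r\le\infty$, among systems satisfying Assumption 2.1. The perturbation is chosen once and then fixed. Only the input varies in time.

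We may condition on the coefficients of finitely many levels. Since Assumption 2.1 is open, we can therefore suppose that it holds for all values of the remaining coefficients. By compactness there is then one constant $L\ge2$ such that, on $X$, the maps $g_i$ and $Dg_i$ are $L$-Lipschitz, $\|(Dg_i)^{\pm1}\|\le L$, and
$$|g_i(x)-g_i(y)|\ge|x-y|/L\quad\text{whenever }|x-y|\le1/L.\tag{3}$$
Thus the preimage in $X$ of a set of diameter $\delta$ is covered by a bounded number of sets of diameter at most $L\delta$.

We write $\operatorname{Prob}$ for probability over the coefficients. Constants $C$ do not depend on the scale or the initial point. The meaning of "large" may depend on $G$ and on the source. For a large integer $k$ we always write
$$\ell=2^{k^2},\qquad s=2^{-\ell},\qquad\rho_k=2^{-\ell^2}.$$

### 2.2 Spreading of trajectories

We first show that trajectories rarely meet at very small scales. For independent diffeomorphisms with no common invariant measure, a stronger spreading estimate is proved in [14]. We need a version for typical local diffeomorphisms that also controls short returns.

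A *diagram* is a finite connected directed graph whose edges are labelled by symbols. Here connectedness ignores directions. An *$\eta$-realization* places its vertices in $X$ so that $|g_i(y)-y'|\le\eta$ for each edge with label $i$, tail $y$ and head $y'$. An edge is *$\delta$-isolated* if its tail is at distance at least $\delta$ from the tail of every other edge with the same label.

**Lemma 2.1.** *Almost surely the following holds for all large $n$. In any $n^{-3n}$-realization of a diagram with at most $n$ edges, deleting two distinct $3\cdot2^{-n}$-isolated edges disconnects the diagram.*

**Proof.** Put $\eta=n^{-3n}$, and suppose that $e_1,e_2$ violate the claim. Let $Q_j$ be the level $n$ bump that has the label of $e_j$ and centre nearest to its tail. By isolation these bumps are distinct, and $Q_j$ affects no edge other than $e_j$. Let $G^0$ be obtained from $G$ by setting $a_{Q_1}=a_{Q_2}=0$.

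Join the tail of $e_1$ to the other three endpoints of $e_1,e_2$ by undirected paths of length at most $n$ that avoid both edges. Record the labels and directions along these paths, the two bumps, and a grid cube of side $\eta$ containing the tail of $e_1$. There are at most $C^n\eta^{-d}$ possible records.

Fix a record and condition on $G^0$. Follow the paths, using the Lipschitz bound on forward steps and (3) on backward steps. This confines each endpoint to at most $C^n$ sets of diameter $C^n\eta$.

At the tail of $e_j$, the maps of $G$ and $G^0$ differ by $\theta n^{-n}a_{Q_j}$. So the two edge relations confine $(a_{Q_1},a_{Q_2})$ to a set of measure at most $C^n(n^n\eta)^{2d}$. Summing over records gives probability at most $C^nn^{-dn}$, and the Borel–Cantelli lemma applies. ∎

**Lemma 2.2.** *Almost surely the following holds for large $k$ and $k\le n\le2^{k^2}$. Suppose that a diagram with $E\le n$ edges has a $2^{-n2^{k^2/4}}$-realization. Then it has a label-preserving quotient, with fewer than $E/(6k)$ edges marked as exceptional, such that:*

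1. *edges that are identified have tails within $2^{-n}$ of each other;*
2. *deleting any two distinct non-exceptional edges disconnects the quotient.*

**Proof.** Put $n_j=(8k^2)^jn$ for $0\le j\le12k$. For large $k$ we have $n_j\le n2^{k^2/4}$ and $2^{-n_{j+1}}\le n_j^{-4n_j}$.

Let $\mathcal P_j$ be the partition of the edges generated by the relation "same label, and tails within $4\cdot2^{-n_j}$". These partitions become finer as $j$ increases. So for some $j<12k$ we have $|\mathcal P_{j+1}|-|\mathcal P_j|<E/(12k)$.

Identify the edges in each class of $\mathcal P_{j+1}$, along with their tails and their heads. Call a class exceptional if it is not also a class of $\mathcal P_j$. The number of these is at most $2(|\mathcal P_{j+1}|-|\mathcal P_j|)<E/(6k)$.

Each class of vertices has diameter at most $CE2^{-n_{j+1}}$, which gives (1). Choosing a representative of each class gives a realization of the quotient with error at most $CE2^{-n_{j+1}}\le n_j^{-3n_j}$. Its non-exceptional edges are $3\cdot2^{-n_j}$-isolated, so Lemma 2.1 gives (2). ∎

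**Lemma 2.3.** *Almost surely, for every nonperiodic source, all large $k$ and all $z\in Y$:*

- *(i) $\mathbb P_z(x[t]\in D)\le2^{-hk^3/4}$ whenever $t\ge k^3$ and $\operatorname{diam}D\le8s$;*
- *(ii) $\mathbb P_z\big(|x[t]-x[k^3]|\le4s\text{ for some }0\le t\le\ell^4,\ t\ne k^3\big)\le2^{-hk/2}$.*

**Proof.** Put $n=2^{\lfloor k^2/2\rfloor}$ and $\eta=2^{1-n}$. Consider an $\eta$-realized diagram with at most $4k$ edges. Lemma 2.2, applied at level $4k$, gives a quotient with no exceptional edges. This quotient has at most one edge outside a spanning tree, so its fundamental group is cyclic. Hence the closed paths at any vertex of the original diagram read powers of a single element of the free group on the symbols. We draw two consequences, valid for every $x\in X$.

*(a) At most two words of length $k$ carry $x$ into a given set of diameter $\eta$.*

Three such words $w_1,w_2,w_3$ give a diagram of three paths with common ends. Therefore
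$$w_1^{-1}w_2=g^a,\qquad w_1^{-1}w_3=g^b,\qquad w_2^{-1}w_3=g^{b-a}$$
for some group element $g$. Each of these elements is nontrivial and, in reduced form, has all its negative letters before its positive letters. The element $g$ has exponent sum zero, so its cyclic reduction contains letters of both signs. Thus $g^e$ has a positive letter before a negative one when $|e|\ge2$. It follows that $a,b,b-a\in\{\pm1\}$, which is impossible.

*(b) At most one word of length $k$ carries $x$ to a point that is moved by at most $\eta$ under some nonempty word of length at most $k$.*

Suppose that $w,w'$ do so, with returning words $u,u'$. Two paths from $x$ with loops attached form a diagram. So $wuw^{-1}$ and $w'u'w'^{-1}$ are powers of one element. Both have positive exponent sum, so they have arbitrarily high common positive powers. The reduced form of $wu^ew^{-1}$ begins with $w$ when $e\ge k$. Hence $w=w'$.

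To prove (i), the Markov property lets us take $t=k^3$. Run three independent trajectories from $z$ and suppose that all end in $D$. Joining their ends gives a diagram with $3k^3$ edges. Lemma 2.2 at level $n$ gives a quotient with fewer than $k^2/2$ exceptional edges.

Suppose that each of the first two paths used a non-exceptional edge of the quotient that neither of the other paths uses. After deleting these two edges, the third path still joins the start to the end. Every remaining piece of the first two paths is still joined to the start or to the end. This contradicts Lemma 2.2. So one of the first two paths uses only exceptional edges and edges of the other two paths.

On that path consider the checkpoints $k,2k,\dots,(k^2-1)k$. Fewer than $k^2/2$ of them can be the first checkpoint at which a given exceptional edge is used. So at $k^2/2-1$ or more checkpoints, the trajectory is within $2^{-n}$ of a point on the other two trajectories or of its own position at an earlier checkpoint.

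Condition on the other two trajectories. By (a) and (1), each such event has probability at most $Ck^32^{-hk}$, given the history up to the previous checkpoint. With $\pi=\mathbb P_z(x[k^3]\in D)$ we obtain
$$\pi^3\le2\pi^2\,2^{k^2}\big(Ck^32^{-hk}\big)^{k^2/2-1},$$
which proves (i).

For (ii), separate the lags $|t-k^3|$ into three ranges. Lags of at least $k^3$ contribute at most $(\ell^4+1)2^{-hk^3/4}$, by (i). Lags between $k$ and $k^3$ contribute at most $Ck^32^{-hk}$, by (a). A smaller lag forces one of $x[k^3-k+1],\dots,x[k^3]$ to be a point of the kind described in (b), which has probability at most $Ck2^{-hk}$. ∎

### 2.3 Forgetting of inputs and of initial states

We compare measures at resolution $\rho_k$. For $b=(q,c)\in S\times\rho_k\mathbb Z^d$ put
$$\chi_b(q',x)=\mathbf 1_{q=q'}\prod_{j=1}^d\max\{0,\,1-|x_j-c_j|/\rho_k\}.$$
These functions form a partition of unity. We give a point $z$ the random *$k$-label* $b$ with probability $\chi_b(z)$. Points with the same $k$-label are within $2\rho_k$ of each other. For probability measures on $Y$ define
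$$\|\mu-\mu'\|_k=\tfrac12\sum_b|\mu(\chi_b)-\mu'(\chi_b)|=1-\sum_b\min\{\mu(\chi_b),\mu'(\chi_b)\}.$$
The two measures can be coupled so that their $k$-labels differ with exactly this probability.

As $k\to\infty$, this quantity tends to the total variation distance. Indeed it never exceeds that distance, and the laws of the labels converge weakly to $\mu$ and $\mu'$. Also $\rho_{k+1}\ge2^{-\ell^3}$ for large $k$, so there are at most $C2^{d\ell^3}$ possible $(k+1)$-labels.

Put $m=k^3+1$ and $\varepsilon_k=2^{-hk/3}$. For $t\ge m$, the influence of the first $m$ transitions on the label at time $t$ is measured by
$$\Delta_k(z,t)=\mathbb E_z\big\|P^{t-m}_{z[m]}-P^t_z\big\|_{k+1}.$$

**Lemma 2.4.** *Almost surely, for every nonperiodic source and all large $k$,*
$$\|P_z^t-P_{z'}^t\|_{k+1}\le\Delta_k(z,t)+\varepsilon_k$$
*whenever $\operatorname{dist}(z,z')\le2\rho_k$ and $m\le t\le\ell^4$.*

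**Proof.** There are countably many labelled graphs, so fix one. Round $z=(q,x)$, $z'=(q,x')$ and the vector of edge probabilities to fixed nets of mesh $(2L)^{-\ell^4}$. There are at most $C^{\ell^4}$ rounded choices. Rounding changes both sides of the inequality, and the probabilities in Lemma 2.3, by $O(2^{-\ell})$. It therefore suffices to treat rounded data with $|x-x'|\le3\rho_k$, and to obtain an error $o(\varepsilon_k)$.

Put $N=\ell^6$ and $\delta=\ell^{-1/2}$. Fix the rounded data, the time $t$, a $(k+1)$-label $b$, and a threshold $\tau\in[0,1]\cap2^{-\ell^4}\mathbb Z$. The total number of choices is still at most $C^{\ell^4}$.

*Step 1: independent contributions.* Fix source paths $w_1,\dots,w_N$ of length $m$ from $q$. Let $G^*$ be $G$ with $a_Q=0$ for every bump of level $\ell$, and let $y^i$ be the $G^*$-trajectory of $x$ along $w_i$. Let $c_i\in s\mathbb Z^d$ be nearest to $y^i[m-1]$, with ties broken by a fixed rule. Let $Q_i$ be the level $\ell$ bump with centre $c_i$ and the last symbol of $w_i$.

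Call $i$ *clean* if
$$|y^i[u]-c_j|>3s\quad\text{for all }0\le u<m,\ 1\le j\le N,\ (u,j)\ne(m-1,i).$$
Neither the bumps $Q_i$ nor the set of clean indices depends on the vectors $a_Q$ of level $\ell$. Condition on all coefficients except the $a_{Q_i}$ with $i$ clean. These vectors remain independent and uniform.

The $G$-trajectories of $x$ and $x'$ along $w_i$ stay within $CL^m(\ell^{-\ell}+\rho_k)<s/4$ of $y^i$. If $i$ is clean, they avoid the supports of $Q_1,\dots,Q_N$ before time $m-1$. At that time they meet only $Q_i$, in the region where its cutoff equals one. Their positions at time $m$ therefore have the form
$$u_i+\theta\ell^{-\ell}a_{Q_i}\quad\text{and}\quad u_i'+\theta\ell^{-\ell}a_{Q_i},\qquad|u_i-u_i'|\le3L^m\rho_k,\tag{4}$$
where $u_i,u_i'$ are fixed by the conditioning. Denote the corresponding points of $Y$ by $\zeta_i,\zeta_i'$.

Define
$$H(\zeta)=\mathbb E_\zeta\big[\chi_b(z[t-m]);\ x[0],\dots,x[t-m]\text{ avoid the supports of }Q_1,\dots,Q_N\big].$$
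This function does not depend on the unconditioned vectors. For clean $i$ put
$$V_i=\min\{H(\zeta_i),\tau\},\qquad V_i'=\min\{H(\zeta_i'),\tau\},$$
and for other $i$ put $V_i=V_i'=0$. The pairs $(V_i,V_i')$ are conditionally independent and take values in $[0,\tau]^2$.

*Step 2: concentration.* By (4), the laws of $\zeta_i$ and $\zeta_i'$ differ in total variation by at most $CL^m\ell^\ell\rho_k\le\delta$. So the means of $V_i$ and $V_i'$ differ by at most $\delta\tau$. Hoeffding's inequality, applied to each of the two sums, gives
$$\operatorname{Prob}\Big(\frac1N\sum_i(V_i-V_i')>3\delta\tau\Big)\le2e^{-2N\delta^2}=2e^{-2\ell^5}.$$

Now draw $w_1,\dots,w_N$ independently from the source, and write $\mathbf E$ for the average over them. Symmetry, Fubini's theorem and Markov's inequality show that
$$\mathbf EV_1'\ge\mathbf EV_1-4\delta\tau\tag{5}$$
outside a set of coefficients of probability at most $2\delta^{-1}e^{-2\ell^5}$. This bound remains summable in $k$ after multiplication by $C^{\ell^4}$. Hence almost surely, for large $k$, (5) holds for all choices at once.

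*Step 3: summing over labels.* Fix such a $G$. For each $b$ take $\tau$ to be $P_z^t(\chi_b)$, rounded down. Then
$$\mathbf EV_1'\le\min\{P_z^t(\chi_b),P_{z'}^t(\chi_b)\}.$$

Without the rounding and the restrictions of cleanness and avoidance, $\sum_b\mathbf EV_1$ would equal $1-\Delta_k(z,t)$. Rounding the thresholds costs at most $C2^{d\ell^3-\ell^4}$.

The restrictions cost at most the probability that one of them fails for the first trajectory, continued to time $t$. In that event, either this trajectory is within $4s$ of its own position at time $k^3$ at some other time, or it comes within $4s$ of the position at time $k^3$ of one of the other $N-1$ trajectories. By Lemma 2.3 the probability is at most
$$2^{-hk/2}+N(\ell^4+1)\big(2^{-hk^3/4}+O(2^{-\ell})\big)=o(\varepsilon_k).$$
Summing (5) over $b$ now gives
$$1-\|P_z^t-P_{z'}^t\|_{k+1}\ge1-\Delta_k(z,t)-4\delta-o(\varepsilon_k).$$
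Since $\delta=o(\varepsilon_k)$, the lemma follows. ∎

A label holds a limited amount of information, so it cannot remember every block of a long input. This makes $\Delta_k$ small at a suitable time.

**Lemma 2.5.** *For large $k$ and every stationary measure $\nu$, there is an integer $t_k\in[m,\ell^4]$ such that $\int\Delta_k(z,t_k)\,d\nu(z)\le\varepsilon_k$.*

**Proof.** For the chain started at $z$, let $I(z,t)$ be the mutual information between the first $m$ edges and the $(k+1)$-label of $z[t]$. Pinsker's inequality gives $\Delta_k(z,t)^2\le I(z,t)$.

Start the chain with law $\nu$ and run it for $J=\lfloor\ell^4/m\rfloor$ blocks $w_1,\dots,w_J$ of length $m$. Let $b$ be the $(k+1)$-label of the endpoint. Stationarity, the Markov property and the chain rule give
$$\sum_{j=1}^J\int I(z,jm)\,d\nu=\sum_{j=1}^JI\big(w_j;b\mid z[0],w_1,\dots,w_{j-1}\big)\le\operatorname{Entropy}(b)\le C\ell^3.$$
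Some term is at most $Ck^3/\ell\le\varepsilon_k^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### 2.4 Finitely many attractors

**Theorem 2.6.** *For typical $G$ the following holds for every nonperiodic source.*

- *(i) There are only finitely many ergodic stationary measures $\nu_1,\dots,\nu_R$.*
- *(ii) Their supports $K_1,\dots,K_R$ are pairwise disjoint and are exactly the attractors. In particular, $R$ and the $K_i$ do not depend on the edge probabilities.*
- *(iii) For every $z\in Y$, the empirical measures $\frac1T\sum_{t<T}\delta_{z[t]}$ converge $\mathbb P_z$-almost surely to one of the $\nu_i$. The probability $\pi_i(z)$ of the limit $\nu_i$ is continuous in $z$.*

**Proof.** (i) Let $\nu,\nu'$ be stationary, and choose $t_k$ for $\nu$ by Lemma 2.5. Couple $\nu$ and $\nu'$ so that their $k$-labels agree with probability $1-\|\nu-\nu'\|_k$. Apply Lemma 2.4 on that event and integrate. By stationarity,
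$$\|\nu-\nu'\|_{k+1}\le\|\nu-\nu'\|_k+2\varepsilon_k.$$
Fix a large $k_1$ with $\sum_{k\ge k_1}2\varepsilon_k\le1/2$. Distinct ergodic measures have total variation distance one, so they satisfy $\|\nu-\nu'\|_{k_1}\ge1/2$. Their label distributions thus form a separated subset of a finite-dimensional simplex, and there are finitely many of them.

(ii) Choose the times $t_k$ for $\nu=R^{-1}\sum_i\nu_i$, and put $T_k=\sum_{k_1\le j<k}t_j$. For $k_0\ge k_1$ define
$$e_{k_0}(z)=\sum_{k\ge k_0}\Big(\mathbb E_z\Delta_k\big(z[T_k-T_{k_0}],t_k\big)+\varepsilon_k\Big).$$
By Lemma 2.5, $\int e_{k_0}\,d\nu\to0$ as $k_0\to\infty$.

Given $0<\varepsilon<1/2$, we can therefore choose $k_0$ and sets $B_i\subset K_i$ of diameter less than $\rho_{k_0}$, with $\nu_i(B_i)>0$ and $e_{k_0}\le\varepsilon$ on $B_i$. Let $U_i$ be the open $\rho_{k_0}$-neighbourhood of $B_i$.

Take $z\in B_i$ and $z'\in U_i$. Couple the two chains over successive intervals of lengths $t_{k_0},t_{k_0+1},\dots$, using Lemma 2.4 on each interval until the labels first disagree. The total probability of failure is at most $e_{k_0}(z)$. Thus
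$$\mathbb P\big(\text{the $k$-labels agree at time }T_k-T_{k_0}\text{ for every }k>k_0\big)\ge1-\varepsilon.\tag{6}$$

Suppose that $U_i$ meets $K_j$, so that $\nu_j(U_i)>0$. Start one chain with $\nu_i$ conditioned on $B_i$, and the other with $\nu_j$ conditioned on $U_i$. At all times their laws are bounded by $C\nu_i$ and $C\nu_j$. So (6) gives $\|\nu_i-\nu_j\|_k\le1-(1-\varepsilon)/C$ for all $k>k_0$. The two measures are then not singular, and $i=j$.

Every nonempty closed invariant set contains some $K_i$. If it lies in $K_j$, then $U_i$ meets $K_j$ and $i=j$. Hence each $K_j$ is minimal. Applying the same argument to an intersection $K_j\cap K_{j'}$ shows that different supports are disjoint, and there are no other minimal sets.

(iii) Let $E_i$ be the event that $\operatorname{dist}(z[T_k+u],K_i)\to0$ as $k\to\infty$, for some integer $u$. If this holds for $u$, it holds for $u+1$, because $K_i$ is invariant and the maps are Lipschitz. The events $E_i$ are therefore disjoint and shift-invariant.

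Put $\pi_i(z)=\mathbb P_z(E_i)$. By (6), $\pi_i\ge1-\varepsilon$ on $U_i$. Every stationary measure gives positive mass to the open set $\bigcup_iU_i$, so every chain enters it almost surely. The strong Markov property gives $\sum_i\pi_i\ge1-\varepsilon$. Since $\varepsilon$ is arbitrary, $\sum_i\pi_i=1$.

By Lévy's zero-one law, $\pi_j(z[t])\to\mathbf 1_{E_j}$. On $E_i$ the chain therefore visits $U_j$ only finitely often for $j\ne i$. No limit point of its empirical measures can then give weight to $\nu_j$, so these measures converge to $\nu_i$.

Finally, fix $z$. There is a finite time by which its chain has entered $\bigcup_jU_j$ with probability at least $1-\varepsilon$. Along each of these finitely many paths, the chain from any sufficiently close $z'$ lies in the same $U_j$ at the same time. Hence $|\pi_i(z)-\pi_i(z')|\le2\varepsilon$. ∎

## 3 Echo index dependence on the input

### 3.1 Lyapunov exponents

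The top Lyapunov exponent of the attractor $K_i$ is
$$\lambda_i=\lim_{t\to\infty}\frac1t\int\mathbb E_z\log\|D\Phi_t(x)\|\,d\nu_i(z).$$
The *tangent chain* follows $z[t]$ together with a unit vector $u[t]$, which is mapped by the derivative and renormalized. The *drift* of a stationary measure $\hat\nu$ of this chain is $\int\mathbb E_z\log|D\Phi_1(x)u|\,d\hat\nu(z,u)$.

In general the drift can be smaller than the top exponent, as in the work of Furstenberg and Kifer [13]. For typical systems it is not.

**Lemma 3.1.** *For typical $G$ and every nonperiodic source, each stationary measure of the tangent chain that projects to $\nu_i$ has drift $\lambda_i$.*

**Proof.** Put $t=\ell^2$ and fix a rational $\gamma\in(0,1)$. Call a path of length $t$ *slow* for $(z,u)$ if $|D\Phi_t(x)u|\le2^{-\gamma t}\|D\Phi_t(x)\|$. We claim that
$$\sup_{z,u}\mathbb P_z(\text{slow})\to0\quad\text{as }k\to\infty.\tag{7}$$

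The map $x\mapsto D\Phi_t(x)$ is $L^{2t}$-Lipschitz, and $\|D\Phi_t\|\ge L^{-t}$. After halving $\gamma$, we may therefore take $z$, $u$ and the edge probabilities in nets of mesh $L^{-5t}$. For each labelled graph this leaves at most $C^t$ choices.

Fix an integer $J$. Call a $J$-tuple of paths *bad* if all are slow and the position of each at time $k^3$ is more than $4s$ from every other position on the $J$ trajectories. Fix a tuple of paths, and fix the level $\ell$ bumps $Q_1,\dots,Q_J$ nearest to these positions, with the symbols used at time $k^3$. There are $2^{o(t)}$ choices of bumps. Condition on the coefficients of all other bumps.

On the bad event, $Q_j$ acts only on trajectory $j$, and only at time $k^3$. We may thus compute trajectory $j$ with $Q_j$ applied just at that time and the other $J-1$ bumps omitted. This makes the $J$ conditions independent.

For one trajectory, let $y$ and $u'$ be the position and unit tangent vector at time $k^3$, and let $g$ be the map applied then. Both $y$ and $u'$ are fixed by the conditioning. Let $B$ be the derivative from time $k^3+1$ to time $t$. Slowness implies
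$$|B\,Dg(y)u'|\le L^{2k^3+1}2^{-\gamma t}\|B\|.$$

Change variables from $(a_Q,A_Q)$ to $(a_Q+2^\ell A_Q(y-c),A_Q)$. This preserves volume and has bounded image. The first new variable determines the rest of the trajectory, and hence $B$. On the other hand, $Dg(y)$ is a fixed matrix plus $\theta\ell^{-\ell}2^\ell A_Q$. Taking a row of $B$ of largest norm confines $A_Q$ to a slab of width $2^{-\gamma t+o(t)}$.

A given tuple is therefore bad with probability at most $2^{-\gamma Jt+o(t)}$ over the coefficients. Choose $J$ large. By Fubini, Markov and Borel–Cantelli, almost surely the bad tuples have source probability at most $2^{-t}$, for large $k$ and all points of the nets. By Lemma 2.3, independent paths satisfy the separation condition with probability $1-o(1)$. So $\mathbb P_z(\text{slow})^J\le2^{-t}+o(1)$, which proves (7).

We always have $L^{-2t}\|D\Phi_t\|\le|D\Phi_tu|\le\|D\Phi_t\|$. Since $\gamma$ is arbitrary, (7) gives
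$$\mathbb E_z\log|D\Phi_tu|=\mathbb E_z\log\|D\Phi_t\|+o(t)$$
uniformly in $(z,u)$. Integrate against the stationary measure, divide by $t$, and let $k\to\infty$. ∎

### 3.2 Counting stable responses

Let $n_i\in\{1,2,\dots,\infty\}$ be the supremum of those $n$ for which $K_i$ contains $n$ points, with a common source state, whose mutual distances have a positive lower bound over all finite paths. This number does not depend on the edge probabilities.

The first part of the next proof is Le Jan's argument [19], adapted to our setting.

**Lemma 3.2.** *Assume the conclusions of Theorem 2.6, and suppose that $\lambda_i<0$. Then $n_i$ is finite. For almost every source path there are $n_i$ stable entire solutions in $K_i$, no two of them asymptotic. For each initial point, almost every trajectory with empirical limit $\nu_i$ is stable and converges to one of these solutions.*

**Proof.** Take the two-sided stationary chain with marginal $\nu_i$. Let $\mu$ be the joint law of its edge sequence $\omega$ and of $x[0]$. This measure is ergodic for the skew product over the shift $\sigma$, and its conditional measures satisfy $(\Phi_1)_*\mu_\omega=\mu_{\sigma\omega}$.

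*Local stability.* Choose $t_0$ and $r>0$ such that $\log\sup_{|y-x|\le r}\|D\Phi_{t_0}(y)\|$ has negative integral. At almost every point, its Birkhoff average is negative along at least one residue class of times modulo $t_0$. A sufficiently small ball then contracts exponentially. So $x$ is stable for $\mu$-almost every $(\omega,x)$.

*Atoms.* There are $\delta>0$ and a set $B$ of positive $\mu$-measure on which such a ball has $\mu_\omega$-mass at least $\delta$. For each $r>0$, all late iterates of a point of $B$ lie in the set where $\mu_\omega\{y:|y-x|\le r\}\ge\delta$. By invariance that set has measure at least $\mu(B)$. Letting $r\to0$ shows that $\mu_\omega$ has atoms with positive probability.

The function $\mu_\omega(\{x\})$ is nondecreasing along orbits, and so is almost everywhere constant. Thus $\mu_\omega$ is uniform on a finite set $A(\omega)$ of constant size $N$, which is mapped bijectively onto $A(\sigma\omega)$. This gives $N$ stable entire solutions. Poincaré recurrence, applied to their minimum separation, shows that no two are asymptotic.

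*Convergence.* Consider a trajectory with empirical limit $\nu_i$. Almost surely $(\sigma^t\omega,x[t])$ equidistributes for $\mu$. For continuous functions of $z[t]$ and finitely many future edges this follows from the martingale law of large numbers. Dependence on finitely many past edges is removed by a time shift.

By Lusin's theorem there are $r>0$ and a compact set $\Omega_1$ of positive measure on which $A$ is continuous and the $r$-balls around its points contract exponentially. The closed set
$$\{(\omega,x):\omega\in\Omega_1,\ \operatorname{dist}(x,A(\omega))\ge r\}$$
is $\mu$-null, so it is visited with frequency zero. The set $\Omega_1$ is visited with positive frequency. The trajectory therefore enters one of the contracting open balls.

*The count.* By Theorem 2.6, the last step applies almost surely to every initial point of $K_i$. Among any $N+1$ such points two become asymptotic, so $n_i\le N$.

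For the converse, consider $N$-tuples in $K_i$ with a common source state. Let $f$ be the probability that some two of their trajectories are asymptotic. Each trajectory is almost surely stable, so $f$ is continuous by dominated convergence.

The $N$ solutions have open basins. Hence some tuple from a countable dense set lies in $N$ different basins with positive probability, and has $f<1$. Lévy's zero-one law then gives $\inf f=0$. The zero set of $f$ is therefore nonempty and compact. It is invariant under every transition, since $f$ is harmonic, and it contains no tuple with a repeated point. Its tuples stay uniformly separated along all paths, so $n_i\ge N$. ∎

**Theorem 3.3.** *For typical $G$ the following holds for every nonperiodic source.*

- *(i) For almost every input,*
$$\mathcal I_*(\mathbf v)=\sum_{i:\ \lambda_i<0}n_i<\infty,\tag{8}$$
*and each class of stable points is represented by an entire solution.*
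- *(ii) For every initial point, almost surely $t^{-1}\log\|D\Phi_t\|\to\lambda_i$, where $\nu_i$ is the empirical limit. If all the $\lambda_i$ are negative, then for almost every input the responses in (8) attract Lebesgue almost all of $X$.*
- *(iii) Each $\lambda_i$ is continuous in the positive edge probabilities. The value of (8) is bounded over all choices of these probabilities, and is locally constant wherever no $\lambda_i$ vanishes.*

**Proof.** We begin with (ii). Start the tangent chain with a basis vector. Almost surely each limit point of its empirical measures is stationary and projects to the empirical limit $\nu_i$. By Lemma 3.1 and the martingale law of large numbers, the vector grows at rate $\lambda_i$. This holds for each basis vector, and so for the norm. The last assertion of (ii) follows from Lemma 3.2 and Fubini's theorem.

For (i), Lemma 3.2 and the disjointness of the $K_i$ provide the stated number of classes. We must show that there are no others.

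Fix two distinct rational points $x,y$ in the interior of $X$, and follow $z[t]$ together with the direction of $y[t]-x[t]$. On the event that $0<|y[t]-x[t]|\to0$, every symbol $j$ satisfies
$$g_j(y[t])-g_j(x[t])=Dg_j(x[t])\,(y[t]-x[t])+O(|y[t]-x[t]|^2).$$
So the transitions of this direction, and the increments of $\log|y[t]-x[t]|$, differ from those of the tangent chain by $o(1)$. The same martingale argument shows that, almost surely on this event,
$$t^{-1}\log|y[t]-x[t]|\to\lambda_i,\tag{9}$$
where $\nu_i$ is the empirical limit for $x$. Discard the exceptional paths for all rational points and pairs.

Now let $V$ be a nonempty open set whose images shrink exponentially. After some time their diameters are below $1/L$, and by (3) no further points of $V$ can merge. Up to that time the composed map is locally injective. Thus $V$ contains two rational points whose trajectories never merge. By (9) their empirical limit has $\lambda_i<0$. Lemma 3.2 shows that they converge to one of the solutions already counted, and hence so does all of $V$.

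For (iii), take a convergent sequence of positive probability vectors with positive limit. For each vector choose a stationary measure of the tangent chain over $K_i$. Any limit point is stationary for the limiting vector. It projects to the corresponding $\nu_i$, since $K_i$ carries only one stationary measure. The drift is continuous in the measure and the probabilities, so Lemma 3.1 gives continuity of $\lambda_i$.

The remaining claims follow from (8), because $R$ and the $n_i$ do not depend on the probabilities. A common bound is the sum of those $n_i$ that are finite. ∎

### 3.3 Min-max repetitions for RNNs

Consider a leaky echo state network on $X=[-1,1]^d$ with two input values:
$$f_i(x)=(1-\alpha)x+\alpha\tanh(W_rx+W_{in}u_i),\qquad i=0,1,\quad0<\alpha\le1.$$
Each map sends $X$ into its interior. Its derivative is $(1-\alpha)I+\alpha DW_r$, where $D$ is diagonal with entries in $(0,1]$. Assumption 2.1 therefore holds if $\alpha\|W_r\|<1-\alpha$, or if $\alpha=1$ and $W_r$ is invertible. The example in [2], with $\alpha=1/4$ and $\|W_r\|=7/4$, meets the first condition.

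Almost every small perturbation of the form (2) then has the following properties, simultaneously for all min-max repetitions with $m_i^-<m_i^+$ for some $i$. The repetitions determine a finite list of attractors $K_i$ and multiplicities $n_i$. The probabilities $(p_0,p_1)\in(0,1)^2$ enter the echo index only through the signs of finitely many continuous functions $\lambda_i(p_0,p_1)$. On any connected region where these functions do not vanish, the index is constant.

This gives a general form of the independence from repetition probabilities suggested in [2]. It does not cover the unperturbed example of that paper, or its comparison with the periodic input $p_0=0$, $p_1=1$.

## 4 Conclusions

For a typical system, any nonperiodic finite-state input produces finitely many attractors, and their stationary measures describe the statistics of every initial state. The permitted transitions determine the attractors and their multiplicities. The probabilities determine only which attractors contribute stable responses.

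An exceptional set of systems is unavoidable, since all the maps could equal one map with infinitely many sinks. The proof also depends on the randomness of the input. Lemma 2.4 compares many different continuations of one state, and a periodic input has only one.

Three questions remain open here. We have not shown that finiteness holds on an open dense set. Critical points are excluded, mainly because Lemma 2.1 follows edges backwards. Finally, the perturbation (2) has infinitely many parameters and leaves the class of $\tanh$ networks of a fixed size. Proving the same conclusions for Lebesgue almost every choice of weights would need a replacement for the independence used in Lemma 2.4.
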